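# Capping for Fairness: A Short Proof of the Cho–Goel Theorem on Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and Goel gave a distributed algorithm that allocates bandwidth to flows with fixed routes in $O(\log^2\rho)$ iterations. Its output is an $O(\log\rho)$-approximation, simultaneously, for all symmetric, non-decreasing, concave utility functions $U$ with $U(0)=0$. Here $\rho$ is the largest of the number of flows, the number of edges, and the ratio of the largest to the smallest capacity.

We give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. In place of prefix sums we use the capped throughput $\sum_i\min\{x_i,h\}$. The prices in force when the bandwidths reach $h$ certify this objective directly, so no dual subroutine has to be analyzed.

The proof also covers multi-path routing, with polynomially many iterations. For fixed routes of at most $d$ edges, it shows that a modified algorithm, in which each edge knows $d$ and remembers its load, has approximation ratio $2\log_2 d+6$.

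## 1 Introduction

In this paper we revisit the theorem of Cho and Goel [4] that one simple price-based algorithm approximates all canonical utility functions at once. Their algorithm takes a few lines to state, and our aim is an analysis of comparable size. We first describe the problem and the existing proof, and then explain what changes.

### 1.1 Problem description

A network has $m$ edges, and edge $e$ has capacity $c_e>0$. There are $n$ flows, and flow $i$ uses a fixed non-empty set of edges $p_i$, its route. Write $c_{\min}$ and $c_{\max}$ for the extreme capacities, and put $R=c_{\max}/c_{\min}$ and $\rho=\max\{n,m,R\}$. An allocation $y\in\mathbb R^n_{\ge0}$ is *feasible* if $\sum_{i:e\in p_i}y_i\le c_e$ for every edge $e$.

A *utility function* is a symmetric, non-decreasing, concave function $U$ on $\mathbb R^n_{\ge0}$. We allow the value $-\infty$ at vectors with a zero coordinate, so that $\sum_i\log y_i$ is included. The function is *canonical* if $U(0)=0$. We seek a single feasible $x$ with $U(x)\ge U(y)/\alpha$ for every feasible $y$ and every canonical $U$, where $\alpha$ is small.

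The distributed model is that of [4]. Every edge posts a price. In one iteration, each flow learns the total price of its route and adjusts its bandwidth. Each edge then adjusts its price according to the change in its load. The parameters used in the initialization are known to the agents.

### 1.2 Motivation and related work

Kumar and Kleinberg [7] and Goel and Meyerson [5] showed that allocations with $\alpha=O(\log\rho)$ exist and can be computed centrally. Goel and Meyerson characterized them through the prefix sums $P_k$, where $P_k(x)$ is the sum of the $k$ smallest coordinates of $x$. Cho and Goel [4] obtained the same ratio in the distributed model. Goel and Nazerzadeh [6] later studied the convergence of related price-based protocols. Our comparison is with the 2005 manuscript of [4]; we did not have access to the text of [6] or of later versions of [4].

The proof in [4] begins by quoting the prefix-sum characterization. For each $k$ it introduces a dual minimization problem and a truncated version of it, with value $\beta_k$. It imports from [5] the fact that these problems have two-valued optimal solutions, and proves two lemmas about $\beta_k$. It then stops the algorithm when $\beta_k$ reaches 1, compares the growth of $P_k$ with that of the dual objective up to that time, and applies LP duality for $P_k$.

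We keep several ingredients of [4]: the algorithm, the feasibility and running time arguments, the identity for the growth of the dual objective, and the use of intermediate prices truncated at 1. Two other ingredients are standard. Testing majorization with the functions $\min\{\cdot,h\}$ goes back to Hardy, Littlewood and Pólya (see [8]). Splitting welfare into revenue and buyers' surplus is familiar from posted-price mechanisms [3], and from the analysis of exponential prices in online routing [1, 2]. Our contribution is to combine these so that the analysis of prefix sums and of their duals can be dropped.

### 1.3 Overview of results and techniques

Let $\delta=12\ln\rho+2$. We prove the main theorem of [4] in the following form.

> For fixed routes, the Cho–Goel algorithm stops within $\delta\log_2(2nR)=O(\log^2\rho)$ iterations. Its output $x$ is feasible, and $U(x)\ge U(y/\delta)$ for every utility function $U$ and every feasible $y$. If $U$ is canonical, then $U(x)\ge U(y)/\delta$.

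The idea is as follows. The algorithm raises all bandwidths together, and a flow drops out when its route price reaches 1. Fix a cap $h$, and imagine that each flow values bandwidth at 1 per unit up to $h$, and at 0 beyond. Until the common bandwidth reaches $h$, the algorithm is an ascending-price sale to exactly these buyers. Revenue plus surplus therefore bounds the capped throughput $\sum_i\min\{x_i,h\}$ from below. The algorithm does not depend on $h$, so the bound holds for all caps at once. Unlike a prefix sum, capped throughput is a sum over flows, so the accounting can be done one flow at a time.

Section 2 shows that caps suffice, and Section 3 analyzes the algorithm. The only outside fact we use is that a concave function has a supergradient at each interior point of its domain. Section 4 gives two extensions, which the main proof does not need. We do not treat the continuous-time protocol of [4, Section 4.3].

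## 2 Background – Majorization by Caps

For $h\ge0$, define the *capped throughput* $C_h(a)=\sum_i\min\{a_i,h\}$. The next lemma is a form of the classical theorem on weak majorization (see [8]). We prove it for completeness.

**Lemma 2.1** *Let $a\in\mathbb R^n_{>0}$ and $b\in\mathbb R^n_{\ge0}$. If $C_h(a)\ge C_h(b)$ for all $h\ge0$, then $U(a)\ge U(b)$ for every utility function $U$.*

**Proof:** Let $g$ be a supergradient of $U$ at $a$. It is non-negative because $U$ is non-decreasing. Number the coordinates so that $g_1\ge\dots\ge g_n$, and put $g_{n+1}=0$. Permuting $b$ changes neither $U(b)$ nor $C_h(b)$, so we may assume $b_1\le\dots\le b_n$.

For $h=b_k$, the difference $\min\{a_i,h\}-\min\{b_i,h\}$ is at most $a_i-b_i$ when $i\le k$, and at most $0$ when $i>k$. Hence $\sum_{i\le k}(a_i-b_i)\ge C_h(a)-C_h(b)\ge0$ for every $k$, and

$$U(a)-U(b)\ \ge\ \sum_i g_i(a_i-b_i)\ =\ \sum_k(g_k-g_{k+1})\sum_{i\le k}(a_i-b_i)\ \ge\ 0.\qquad\blacksquare$$

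## 3 The Algorithm and Analysis

At time $t$, let $x_i(t)$ be the bandwidth of flow $i$ and $l_e(t)$ the price of edge $e$. The *load* of $e$ is $\Lambda_e(t)=\sum_{i:e\in p_i}x_i(t)/c_e$, and the *route price* of $i$ is $w_i(t)=\sum_{e\in p_i}l_e(t)$. Flow $i$ is *active* if $w_i(t)<1$ and *stopped* otherwise. We write $\Delta f(t)=f(t+1)-f(t)$.

The following is the algorithm of [4, Section 3], with the multiplicative step of [4, Section 4.1].

> **Start.** Put $\delta=12\ln\rho+2$ and $z_0=c_{\min}/(2n)$. Set $x_i(0)=z_0$ for all $i$, and $l_e(0)=\delta/(2\rho^3)$ for all $e$.
>
> **Iterate** for $t=0,1,\dots$, until no flow is active:
>
> 1. Each active flow sets $x_i(t+1)=(1+1/\delta)\,x_i(t)$. Each stopped flow keeps its bandwidth.
> 2. Each edge sets $l_e(t+1)=l_e(t)\,\bigl(1+\delta\,\Delta\Lambda_e(t)\bigr)$.

After termination we regard all values as constant in $t$. Prices never fall, so a stopped flow stays stopped. With $z_t=(1+1/\delta)^tz_0$, it follows that

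$$x_i(t)\le z_t\ \text{ for every flow},\qquad x_i(t+1)=z_{t+1}\ \text{ for every flow active at time }t.\tag{1}$$

**Feasibility:** We show by induction that $\Lambda_e(t)\le1$. Initially $\Lambda_e(0)\le1/2$. Suppose the claim holds up to time $t$. Then $\delta\,\Delta\Lambda_e(s)\le\Lambda_e(s)\le1$ for all $s\le t$. Since $1+a\ge2^a$ for $a\in[0,1]$, and $l_e(0)\ge\rho^{-3}$,

$$l_e(t)\ \ge\ \rho^{-3}\,2^{\delta(\Lambda_e(t)-1/2)}.$$

If $l_e(t)\ge1$, no flow through $e$ is active, and the load does not change. Otherwise $\Lambda_e(t)<\frac12+\frac{3\log_2\rho}{\delta}\le1-\frac1\delta$, and the load grows by at most $1/\delta$. In both cases $\Lambda_e(t+1)\le1$.

The bandwidths are thus bounded, so by (1) the algorithm terminates. Let $x$ be its output.

**Approximation guarantee:** Put

$$D(t)=\sum_e c_e\,l_e(t),\qquad v_i(t)=\min\{1,w_i(t)\}.$$

Think of each flow as paying the current route price for each increase in its bandwidth. Then $D$ grows by $\delta$ times the revenue, and up to time $t$ flow $i$ has never paid more than $v_i(t)$ per unit. This gives the first lemma.

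**Lemma 3.1** *If some flow is stopped at time $t$, then $D(t)\le\delta\sum_i v_i(t)\,x_i(t)$.*

**Proof:** By step 2,

$$\Delta D(s)=\delta\sum_e l_e(s)\sum_{i:e\in p_i}\Delta x_i(s)=\delta\sum_i w_i(s)\,\Delta x_i(s).\tag{2}$$

If $s<t$ and $\Delta x_i(s)>0$, then $w_i(s)=v_i(s)\le v_i(t)$. Summing (2) over $s<t$ gives

$$D(t)\le D(0)+\delta\sum_i v_i(t)\bigl(x_i(t)-z_0\bigr).$$

Finally, $D(0)\le mRc_{\min}\,\delta/(2\rho^3)\le\delta z_0\le\delta z_0\sum_i v_i(t)$, because some $v_i(t)$ equals 1. $\blacksquare$

**Lemma 3.2** *For every feasible $y$ and every $h\ge0$, we have $C_h(y/\delta)\le C_h(x)$.*

**Proof:** If $h\le\min_i x_i$, then $C_h(x)=nh$ and the claim is trivial. Otherwise $h>z_0$, and we choose $t$ with $z_t\le h<z_{t+1}$. Write $v_i=v_i(t)$ and $u_i=\min\{x_i,h\}$. By (1),

$$x_i(t)\le u_i\ \text{ for all }i,\qquad u_i=h\ \text{ whenever }v_i<1.$$

Some flow has $x_i<h$. That flow has $v_i=1$, so Lemma 3.1 applies. Since $y$ is feasible,

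$$\sum_i v_iy_i\ \le\ \sum_i w_i(t)\,y_i\ \le\ D(t)\ \le\ \delta\sum_i v_iu_i.\tag{3}$$

The minimum of two numbers is at most any weighted average of them. Therefore

$$C_h(y/\delta)\ \le\ \sum_i\Bigl(v_i\,\frac{y_i}{\delta}+(1-v_i)\,h\Bigr)\ \le\ \sum_i\bigl(v_iu_i+(1-v_i)\,u_i\bigr)\ =\ C_h(x).\qquad\blacksquare$$

**Theorem 3.3** *For every feasible $y$ and every utility function $U$, the output satisfies $U(x)\ge U(y/\delta)$. If $U$ is canonical, then $U(x)\ge U(y)/\delta$.*

**Proof:** By Lemma 3.2, we may apply Lemma 2.1 with $a=x$ and $b=y/\delta$. If $U(0)=0$, concavity gives $U(y/\delta)\ge U(y)/\delta$. $\blacksquare$

Each $P_k$ is canonical, so $x$ is $\delta$-majorized in the terminology of [4, 5]. Applying the theorem to $a\mapsto U(\delta a)$ gives the resource-augmented bound of [4]: $U(\delta x)\ge U(y)$, with no assumption on $U(0)$.

**Running time:** Suppose there are $T\ge1$ iterations. A flow that is active in the last one ends with bandwidth $z_T\ge2^{T/\delta}z_0$, and feasibility gives $z_T\le c_{\max}$. Hence $T\le\delta\log_2(2nR)=O(\log^2\rho)$. This completes the proof of the result stated in Section 1.3.

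## 4 Extensions and Improvements

Lemma 3.2 uses only three facts: property (1) for some increasing unbounded sequence $z_t$, the bound of Lemma 3.1, and the inequality $\sum_i w_i(t)y_i\le D(t)$. If Lemma 3.1 holds with a factor $\alpha\ge1$ in place of $\delta$, then so do Lemma 3.2 and Theorem 3.3. We use this observation twice.

### 4.1 A ratio that depends only on the route length

Suppose the routes are fixed, each has at most $d$ edges, and the agents know $d$. Take $\delta=2\log_2d+2$. Keep the initial bandwidths and step 1, but change the prices as follows. An edge has price 0 until the first time $t\ge0$ at which $\Lambda_e(t)\ge1/4$. At that time it *opens*, with $l_e(t)=1/d$, and from then on it follows step 2. This requires an edge to remember its load until it opens, which is a small addition to the model of [4].

**Theorem 4.1** *Under these assumptions, the modified algorithm stops within $(2\log_2d+2)\log_2(2nR)$ iterations. Its output is feasible and satisfies Theorem 3.3 with $2\log_2d+6$ in place of $\delta$.*

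**Proof:** Prices still never fall, so (1) holds. Up to and including the time an edge opens, its load is at most $1/2$. This is because the load starts at most $1/2$ and at most doubles in an iteration. For an open edge, the induction of Section 3 now gives $l_e(t)\ge d^{-1}2^{\delta(\Lambda_e(t)-1/2)}$. Its load can therefore grow only while it is below $\frac12+\frac{\log_2d}{\delta}=1-\frac1\delta$. Feasibility and the iteration bound follow as before.

Apart from a jump of $c_e/d$ when edge $e$ opens, $D$ grows according to (2). Hence

$$D(t)\le\sum_{e\text{ open at time }t}\frac{c_e}{d}+\delta\sum_i v_i(t)\,x_i(t).$$

Let $q_i$ be the number of open edges in $p_i$ at time $t$. Then $q_i/d\le\min\{1,w_i(t)\}=v_i(t)$. Every open edge has $c_e\le4\sum_{i:e\in p_i}x_i(t)$, so the first sum is at most

$$4\sum_i x_i(t)\,\frac{q_i}{d}\ \le\ 4\sum_i v_i(t)\,x_i(t).$$

Thus Lemma 3.1 holds with the factor $\alpha=\delta+4$. $\blacksquare$

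### 4.2 Multi-path routing

Now let each flow split its bandwidth among all paths between two given distinct endpoints, and assume that at least one such path exists. Use the parameters and the price update of Section 3. Each flow starts with bandwidth $z_0$ on an arbitrary simple path. Let $w_i(t)$ be the price of a cheapest path for flow $i$. While $w_i(t)<1$, the flow adds $\varepsilon=c_{\min}/(n\delta)$ along a cheapest simple path in each iteration. This is the scheme of [4, Section 4.2], with the step size of [4, Section 3].

**Theorem 4.2** *This algorithm stops within $nmR\delta$ iterations, where $\delta=12\ln\rho+2$. Its output is feasible and satisfies Theorem 3.3 against every feasible multi-path allocation $y$.*

**Proof:** Cheapest-path prices never fall, so (1) holds with $z_t=z_0+t\varepsilon$. We have $\delta\,\Delta\Lambda_e(t)\le\delta n\varepsilon/c_e\le1$, and an edge of price at least 1 receives no more flow. The feasibility proof therefore applies. No bandwidth can exceed $\sum_ec_e\le mRc_{\min}$, which bounds the number of iterations by $nmR\delta$.

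Flow $i$ adds bandwidth only on paths of price exactly $w_i(t)$, so $\Delta D(t)=\delta\sum_iw_i(t)\Delta x_i(t)$, and Lemma 3.1 holds. Every path on which $y$ routes flow $i$ has price at least $w_i(t)$, so $\sum_iw_i(t)y_i\le D(t)$. $\blacksquare$

## References

[1] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. *Proceedings of the 34th IEEE Symposium on Foundations of Computer Science*, 1993.

[2] N. Buchbinder and J. Naor. Improved bounds for online routing and packing via a primal-dual approach. *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 2006.

[3] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

[4] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. Manuscript, November 16, 2005. Conference version in *Proceedings of the 38th ACM Symposium on Theory of Computing*, 2006.

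[5] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. Technical report CMU-CS-02-203, Carnegie Mellon University, 2002.

[6] A. Goel and H. Nazerzadeh. Price based protocols for fair resource allocation: convergence time analysis and extension to Leontief utilities. *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*, 2008.

[7] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM Journal on Computing*, 36(3):657–680, 2006.

[8] A. W. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications.* Academic Press, 1979.
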